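# A Short Proof for Robust Distributed Clustering with Redundant Data Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bulusu, Gandikota, Mazumdar, Rawat and Varshney showed that redundant data assignment gives constant factor approximations for distributed $k$-median and $k$-means in the presence of stragglers or Byzantines. We derive these guarantees from one deterministic argument with three steps. The main simplification is for the Byzantine algorithm in which the fusion center stores only coresets. The earlier analysis estimates the size of every local cluster by a concentration bound, and we show that no such estimate is needed. With assignment error $\delta$, coreset error $\epsilon$ and exact solvers, the factors are $3\kappa$ for $k$-median and $9\kappa$ for $k$-means, where $\kappa=(1+\delta)(1+\epsilon)/(1-\epsilon)$. The factor $3\kappa$ is tight.**

## I. Introduction

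In distributed clustering, each of $m$ machines clusters part of a dataset and reports $k$ centers. A fusion center (FC) weights these centers and clusters them again. Bulusu et al. [1], extending [2], [3], protect this scheme against $t$ faulty machines by storing each point on several machines.

*Clustering with Stragglers:* A straggler does not answer in time. The FC rescales the answers that arrive so that every data point is counted about once.

*Clustering with Byzantines:* A Byzantine may report any $k$ points. The FC scores each report by its cost on the sender's data and discards the $t$ worst. In the storage-efficient version, the principal addition of [1] to [2], [3], both scores and weights are computed from coresets.

### A. Our Results

- Theorem IV.1 covers both fault models and both objectives, with or without coresets, and with $\alpha$-approximate solvers. Its proof uses only the definitions and Minkowski's inequality. Table I compares the resulting factors with those of [1].
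- Theorem V.1, which is not needed for the upper bounds, shows that the $k$-median factor for exact solvers cannot be lowered.

| Setting | Factor in [1] | Theorem IV.1 |
|---|---|---|
| Stragglers, $k$-median (Thms IV.2, A.1) | $\alpha(2+\alpha)(1+\delta)$ | $\alpha(2+\alpha)(1+\delta)$ |
| Stragglers, $k$-means (Thm IV.3) | $2\alpha(3+2\alpha)(1+\delta)$ | $\alpha(2+\sqrt\alpha)^2(1+\delta)$ |
| Byzantines, $k$-median (Thm V.2) | $3\alpha^2(1+\delta)$ | $\alpha(2+\alpha)(1+\delta)$ |
| Byzantines, $k$-means (Thm V.6) | $10\alpha^2(1+\delta)$ | $\alpha(2+\sqrt\alpha)^2(1+\delta)$ |
| Byzantines, coresets, $k$-median (Thm V.3) | $\big(\frac{2}{1-1/k}+\frac1{1-\delta}\big)(1+3\delta)$ | $3(1+3\delta)$ |
| Byzantines, coresets, $k$-means (Thm V.7) | $\big(\frac{8}{1-1/k}+\frac2{1-\delta}\big)(1+3\delta)$ | $9(1+3\delta)$ |

TABLE I: Approximation factors. Theorem numbers in the first column refer to [1]. In the last two rows $\alpha=1$ and $\delta\in(0,1)$, and the last column takes $\epsilon=\delta/3$.

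The choice $\epsilon=\delta/3$ needs a comment. In [1], the FC samples $\delta$-coresets of size $O(\delta^{-2}dk\log k)$, with the constant unspecified. A $(\delta/3)$-coreset is a $\delta$-coreset, and asking for one affects only that constant. For $\delta\le1/9$, we obtain the factors of [1] from arbitrary $\delta$-coresets. For $\delta>1/9$ and large $k$, we show that the $k$-median factor of [1] fails for some $\delta$-coresets, so a condition of this kind is unavoidable.

### B. Comparison with Previous Works

The algorithms and the assignment properties are from [1]–[3]. So are two ideas in our proof: summing the assignment inequality over the data, and comparing the retained scores with those of honest machines.

The analysis of reclustering by the triangle inequality goes back to Guha, Mishra, Motwani and O'Callaghan [4]; see [5] for $k$-means. We use it in the norm form of Curtin et al. [6, Theorem 3.4], who obtain the constant $9$ for a fault-free relational algorithm through Wasserstein distances.

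What changes here is the set to which that inequality is applied. The proof of [1, Theorem V.3] regards the weight of a reported center as an estimate of its true cluster size. It therefore relies on unbiased sampling, a Chernoff bound and a union bound (Lemma V.4). It then converts between true and estimated weights (Observation V.2), proves a perturbed two-sided comparison (Lemma V.5), and bounds the resulting terms separately.

We observe that the weights are the *exact* cluster masses of the coresets. The reclustering argument can thus be run once, on the union of the retained coresets, and all those steps disappear. This also avoids a gap in Lemma V.4 of [1] (Remark 2). Without coresets, our proof is a consolidation of the known arguments, with a better constant for $k$-means.

### C. Outline and Notation

Sections II and III give the definitions. Section IV contains the main theorem, its whole proof and its corollaries. Section V treats tightness.

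*Notations:* We write $[m]=\{1,\dots,m\}$, and $d(\mathbf x,\mathbf y)$ is the Euclidean distance. For a finite set $C$, $C(\mathbf x)$ is a point of $C$ nearest to $\mathbf x$, with ties broken arbitrarily, and $d(\mathbf x,C)=d(\mathbf x,C(\mathbf x))$.

## II. System Model

The dataset $P$ consists of $n$ points of $\mathbb R^d$, possibly repeated. Machine $W_i$, $i\in[m]$, holds $P_i\subseteq P$. At most $t<m$ machines are faulty, and the others are called honest.

Fix $z\ge1$. For a set $Q$ with non-negative weights $w$ and a set $C$ of $k$ centers, let
$$\operatorname{cost}(Q,w,C)=\sum_{\mathbf x\in Q}w(\mathbf x)\,d(\mathbf x,C)^z .$$
Unit weights are omitted from the notation. The case $z=1$ is $k$-median and $z=2$ is $k$-means.

*Problem Statement:* Let $C^*$ minimize $\operatorname{cost}(P,C)$, and let $\mathrm{OPT}=\operatorname{cost}(P,C^*)$. The FC must find $k$ centers whose cost on $P$ is within a constant factor of $\mathrm{OPT}$.

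### A. Preliminaries

**Definition II.1** ($\alpha$-approximate solution). For $\alpha\ge1$, a set of $k$ centers is $\alpha$-approximate for $(Q,w)$ if its cost is at most $\alpha\operatorname{cost}(Q,w,C)$ for every set $C$ of $k$ centers.

**Definition II.2** ($\epsilon$-coreset). For $\epsilon\in[0,1)$, a non-negatively weighted set $(\tilde Q,w)$ is an $\epsilon$-coreset of $Q$ if every set $C$ of $k$ centers satisfies
$$(1-\epsilon)\operatorname{cost}(Q,C)\le\operatorname{cost}(\tilde Q,w,C)\le(1+\epsilon)\operatorname{cost}(Q,C).\tag{1}$$
In particular, $Q$ with unit weights is a $0$-coreset of itself.

## III. Data Assignment

Let $\delta>0$. Non-negative numbers $(b_i)$ form a *recovery vector* for $\mathcal S\subseteq[m]$ if
$$1\le\sum_{i\in\mathcal S:\ \mathbf p\in P_i}b_i\le1+\delta\qquad\text{for every }\mathbf p\in P.\tag{2}$$
The two hypotheses of [1] read as follows.

**Property III.1** ($(t,\delta)$-straggler resilience). Every set of $m-t$ machines has a recovery vector.

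**Property III.2** ($(t,\delta)$-Byzantine resilience). For some $\rho>0$, the constant vector $b_i=\rho$ is a recovery vector for every set of $m-t$ machines.

Multiplying (2) by $d(\mathbf p,C)^z$ and summing over $\mathbf p$ gives
$$\operatorname{cost}(P,C)\le\sum_{i\in\mathcal S}b_i\operatorname{cost}(P_i,C)\le(1+\delta)\operatorname{cost}(P,C).\tag{3}$$

## IV. Straggler and Byzantine Resilient Clustering

### A. The Algorithm and its Guarantee

Algorithm 1 states the $k$-median and $k$-means algorithms of [1] in a common form.

**Algorithm 1** Resilient distributed clustering

1. Distribute $P$ according to Property III.1 (stragglers) or Property III.2 (Byzantines).
2. Let $(\tilde P_i,w_i)$ be an $\epsilon$-coreset of $P_i$, for each $i$.
3. Each honest $W_i$ sends an $\alpha$-approximate solution $Y_i$ for $P_i$. A Byzantine sends any $k$ points $Y_i$. The *score* of a report is $s_i=\operatorname{cost}(\tilde P_i,w_i,Y_i)$.
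4. *Stragglers:* let $\mathcal S$ be a set of responding machines with a recovery vector $(b_i)$. *Byzantines:* let $\mathcal S$ consist of the $m-t$ machines of least score, and put $b_i=\rho$ for all $i\in[m]$.
5. Form the summary $(Y,g)$: for every $i\in\mathcal S$ and $\mathbf x\in\tilde P_i$, add weight $b_iw_i(\mathbf x)$ at the point $Y_i(\mathbf x)$.
6. **Return** an $\alpha$-approximate solution $\hat C$ for $(Y,g)$.

Taking $\tilde P_i=P_i$ with unit weights gives Algorithms 1, 2, 4, 6 and 8 of [1]. (With stragglers, the machines then report the cluster sizes needed in Step 5 themselves.) Taking coresets and $\alpha=1$ in the Byzantine case gives Algorithms 5 and 7.

**Theorem IV.1.** *In either fault model, Algorithm 1 returns $\hat C$ with*
$$\operatorname{cost}(P,\hat C)\le\alpha\,(2+\alpha^{1/z})^z\,\frac{(1+\delta)(1+\epsilon)}{1-\epsilon}\,\mathrm{OPT}.$$

*Proof.* Put $a=\alpha^{1/z}$ and $U=(1+\delta)(1+\epsilon)\mathrm{OPT}$. For a function $f$ of the pairs $(i,\mathbf x)$ in Step 5, let $\|f\|=\big(\sum_{i,\mathbf x} b_iw_i(\mathbf x)|f(i,\mathbf x)|^z\big)^{1/z}$. Define
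$$F(C)=\|d(\mathbf x,C)\|,\qquad G(C)=\|d(Y_i(\mathbf x),C)\|,\qquad D=\|d(\mathbf x,Y_i(\mathbf x))\|.$$

First, $F(C)^z=\sum_{i\in\mathcal S}b_i\operatorname{cost}(\tilde P_i,w_i,C)$, so (1) and (3) give
$$(1-\epsilon)\operatorname{cost}(P,\hat C)\le F(\hat C)^z,\qquad F(C^*)^z\le U.\tag{4}$$

Second, let $\mathcal R=\mathcal S$ for stragglers, and let $\mathcal R$ be any $m-t$ honest machines for Byzantines. An honest machine has $s_i\le(1+\epsilon)\operatorname{cost}(P_i,Y_i)\le\alpha(1+\epsilon)\operatorname{cost}(P_i,C^*)$. By the choice of $\mathcal S$, and by (3) for $\mathcal R$,
$$D^z=\sum_{i\in\mathcal S}b_is_i\le\sum_{i\in\mathcal R}b_is_i\le\alpha U.\tag{5}$$

Third, $|d(\mathbf x,C)-d(\mathbf y,C)|\le d(\mathbf x,\mathbf y)$, so Minkowski's inequality gives $|F(C)-G(C)|\le D$ for every $C$. By Step 5, $G(C)^z$ is exactly $\operatorname{cost}(Y,g,C)$, so $G(\hat C)\le aG(C^*)$. Hence
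$$F(\hat C)\le D+aG(C^*)\le(1+a)D+aF(C^*)\le a(2+a)U^{1/z},\tag{6}$$
where the last step uses (4) and (5). Raise (6) to the power $z$ and apply the first inequality of (4). □

*Remark 1.* The proof is deterministic, so the Byzantines may collude and may know the data and the coresets. As in [1, Observation V.1], validity of the coresets is a premise. If they are sampled, the conclusion holds whenever all $m$ are valid. A sampler with failure probability $1/(mk)$ thus gives the success probability $1-1/k$ stated in [1].

### B. Clustering with Exact Local Data

**Corollary IV.2.** *The guarantees in the first four rows of Table I hold for all $\delta>0$ and $\alpha\ge1$.*

*Proof.* Take $\epsilon=0$ in Theorem IV.1. To compare with [1], use $2+\alpha\le3\alpha$ and $(2+\sqrt\alpha)^2\le6+3\alpha\le9\alpha$. □

### C. Byzantine Resilient Clustering with Coresets

Let $k\ge2$, $\delta\in(0,1)$, $\alpha=1$ and $z\in\{1,2\}$. The factors in Theorems V.3 and V.7 of [1] are
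$$K_1=\Big(\frac2{1-1/k}+\frac1{1-\delta}\Big)(1+3\delta),\qquad K_2=\Big(\frac8{1-1/k}+\frac2{1-\delta}\Big)(1+3\delta).$$

**Corollary IV.3.** *In the presence of $t$ Byzantines:*

*(a) any $(\delta/3)$-coresets give $\operatorname{cost}(P,\hat C)\le3^z(1+3\delta)\mathrm{OPT}\le K_z\mathrm{OPT}$;*

*(b) if $\delta\le1/9$, any $\delta$-coresets give $\operatorname{cost}(P,\hat C)\le K_z\mathrm{OPT}$.*

*Proof.* For (a), apply Theorem IV.1 and note that $(1+\delta)(3+\delta)\le(1+3\delta)(3-\delta)$, since $\delta^2\le\delta$.

For (b), the theorem gives the factor $3^z(1+\delta)^2/(1-\delta)$. The identity
$$\Big(2+\frac1{1-\delta}\Big)(1+3\delta)-\frac{3(1+\delta)^2}{1-\delta}=\frac{\delta(1-9\delta)}{1-\delta}\tag{7}$$
settles $z=1$. The case $z=2$ follows because $K_2\ge3K_1$ for $\delta\le1/2$. □

The sample size in sensitivity sampling [7] scales as $\epsilon^{-2}$, so (a) keeps the asymptotic storage of [1].

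*Remark 2.* Lemma V.4 of [1] asserts that the coreset weight of each reported cluster is within a factor $1\pm1/k$ of its true size, with probability at least $1-1/k$. This can fail. Let $P_i$ be $N$ distinct points on a circle, and let the coreset be a random subset of fewer than $N/2$ of them. Some point $\mathbf p$ is then omitted with probability above $1/2$. A Byzantine can send two centers whose bisector separates $\mathbf p$ from the rest, with its other centers far away. The cluster $\{\mathbf p\}$ has size $1$, but its weight is $0$ with probability above $1/2\ge1/k$.

When the conclusion of that lemma does hold, our argument also gives $K_z$ for arbitrary $\delta$-coresets and every $\delta\in(0,1)$; see Appendix A.

## V. Tightness of the Approximation Factor

**Theorem V.1.** *Let $z=\alpha=1$, $\delta>0$, $\epsilon\in[0,1)$ and $c<3(1+\delta)(1+\epsilon)/(1-\epsilon)$. For every sufficiently large $k$, there are a dataset on the line, an assignment with Property III.2, $\epsilon$-coresets and Byzantine reports for which Algorithm 1 returns $\hat C$ with $\operatorname{cost}(P,\hat C)>c\cdot\mathrm{OPT}$.*

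*Proof.* See Appendix B. □

With $\epsilon=0$, this shows that the factor $3(1+\delta)$ of [1, Theorem V.2] is tight. With $\epsilon=\delta\in(1/9,1)$, the right side of (7) is negative, so the factor $K_1$ is violated for large $k$. The threshold $1/9$ in Corollary IV.3(b) is therefore the best one valid for all $k$ when $z=1$.

## VI. Conclusion

The FC's summary is obtained by moving the retained coreset points to the reported centers. The assignment makes those points represent the whole dataset, and the filter bounds the cost of moving them. These two facts and the triangle inequality give the $k$-median and $k$-means guarantees. We have not revisited the subspace clustering result or the assignment constructions of [1], and we do not claim that the $k$-means factor is tight.

## Appendix

Neither part of the appendix is used in Theorem IV.1 or its corollaries.

### A. Coresets with Accurate Cluster Weights

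In the setting of Section IV-C, let $\epsilon=\delta$. Suppose that for each $i\in\mathcal S$, every cluster of $Y_i$ has coreset weight at least $1-1/k$ times its size in $P_i$.

Define $F',G',D'$ like $F,G,D$, with the same $\mathcal S$ and $Y_i$ but with the unit-weight sets $P_i$ in place of the coresets. By (3) and Minkowski's inequality,
$$\operatorname{cost}(P,\hat C)^{1/z}\le F'(\hat C)\le D'+G'(\hat C).$$
By (1) and (5), $(D')^z\le U/(1-\delta)$. Also $G(\hat C)\le G(C^*)\le D+F(C^*)\le2U^{1/z}$, so the assumption on the weights gives $G'(\hat C)^z\le2^zU/(1-1/k)$. Since $U\le(1+3\delta)\mathrm{OPT}$, we obtain $K_1$ for $z=1$. For $z=2$, the inequality $(u+v)^2\le2u^2+2v^2$ gives $K_2$. □

### B. Proof of Theorem V.1

Fix $\theta\in(1/2,1)$ and set
$$t=k-1,\quad m=2t,\quad q=\Big\lceil\frac t{1+\delta}\Big\rceil,\quad h=\Big\lceil\frac{1-\epsilon}{1+\epsilon}\,q\Big\rceil,\quad L=2\theta t .$$
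For large $k$ we have $h\le q<t<L$.

We use the following fact twice. Given $k+1$ weighted locations, any $k$ centers serve some two of them from a common center. That pair costs at least its distance times its smaller weight, which we call the *value* of the pair. The optimal cost equals the least value of a pair, since we may put centers at all locations except the lighter member of that pair.

*Data and assignment.* Let $P$ consist of $h$ copies of $1$, copies $o_1,\dots,o_t$ of $0$, and the points $f_j=(j+1)L$ for $j\in[t]$. Machines $W_1,\dots,W_t$ are Byzantine. For $i\le t$, machine $W_i$ holds all copies of $1$, together with $o_j$ and $f_j$ for $j=i,\dots,i+q-1\pmod t$. The other $t$ machines hold all of $P$.

Each point is missing from at most $t-q$ machines. Any $t$ machines therefore hold it between $q$ and $t\le(1+\delta)q$ times, so Property III.2 holds with $\rho=1/q$. Let $\tilde P_i=P_i$, with weight $1+\epsilon$ on copies of $1$ and weight $1-\epsilon$ elsewhere. This is an $\epsilon$-coreset.

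*Reports.* The dataset occupies $k+1$ locations. The pair $\{0,1\}$ has value $h$, and all other pairs have value at least $L>h$. Thus $\mathrm{OPT}=h$. Since $t>h$, the unique optimum is $\{0,f_1,\dots,f_t\}$, and every honest score is $(1+\epsilon)h$.

Each Byzantine reports $-\theta$, $1$, and $t-1$ of the $f_j$, including the $q$ that it holds. Its score is $(1-\epsilon)q\theta<(1+\epsilon)h$. The FC therefore retains exactly the Byzantines.

*Output.* After division by $1-\epsilon$, the summary has weight $t$ at $-\theta$, weight at least $t$ at $1$, and weight $1$ at each $f_j$. A pair of consecutive $f_j$ has value $L$. The pair $\{-\theta,1\}$ has value $(1+\theta)t>L$, and every other pair has value at least $2L-1>L$.

So $\hat C$ has one center in a segment $[f_j,f_{j+1}]$ and one at each of the other $k-1$ locations. On $P$, it pays $L$ for $f_j$ and $f_{j+1}$ together, and $\theta$ for each copy of $0$. Hence
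$$\frac{\operatorname{cost}(P,\hat C)}{\mathrm{OPT}}=\frac{3\theta t}{h}\longrightarrow3\theta\,\frac{(1+\delta)(1+\epsilon)}{1-\epsilon}\qquad(k\to\infty).$$
Choosing $\theta$ close enough to $1$ proves the theorem. □

The repeated points can be made distinct. The optimum of $P$ is unique and the comparison of scores is strict, so a small perturbation changes neither $\mathcal S$ nor the summary.
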